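# Robust Gaussian Filtering with Bounded Losses: A Pólya Criterion for Losing Track

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural gradient Gaussian approximation (NANO) filter can be protected against outliers by replacing the log-likelihood in its variational update with a weighted loss or a β-loss. Both losses are bounded, so no single measurement moves the filter far. This paper asks how far all measurements together can move it. We consider observable linear systems with nondegenerate Gaussian process noise, a full-row-rank output matrix, arbitrary i.i.d. measurement noise, and exactly solved updates. We prove a zero–one law: the total size of all updates is almost surely finite if a series of Pólya type converges, and almost surely infinite otherwise. In the convergent case the filter loses track. If no mode is exponentially unstable, it even merges, in Kullback–Leibler divergence, with a filter that has seen no data. This happens on the Wiener velocity model for every tuning, with or without outliers. For fully observed systems and noise with a finite mean, the criterion is sharp for the β-loss: some tuning gives bounded mean square error exactly when the series diverges. Thus the β-NANO filter can follow a random walk in one or two dimensions, but not in three. In contrast, the exact Gibbs posterior with either loss, suitably tuned, has bounded mean square error on every system considered.

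## I. Introduction

Gaussian filters summarize all past measurements by a mean and a covariance. The NANO filter of Cao *et al.* [1] chooses this summary by optimization. It predicts by moment matching, and it updates by minimizing, over Gaussians, an expected loss plus the Kullback–Leibler (KL) divergence from the prior. This update is a variational Gaussian approximation [2], [3].

The loss need not be a log-likelihood. Three robust losses are proposed in [1], and two of them, the weighted loss and the β-loss, are bounded. These two give the best results in the outlier simulations of [1]. The β-loss also appears in the later NANO framework [4] and in robust particle filtering [5].

Such designs are usually justified by showing that one measurement has bounded influence [6]. Less is known over long horizons. Reimann and Reich [7] bound the covariance of a score-matching Kalman filter when the innovations have bounded second moments, and verify this condition for contractive dynamics. Error bounds are also available for innovation-saturated and correntropy-based Kalman filters [8], [9]. None of these results treats a variational update with a bounded loss. The stability theorem of [1] concerns the Gaussian log-likelihood with small noise.

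This paper asks whether the influence of *all* measurements together can be bounded too. The question is prompted by the form of the NANO update, which sees the loss only after averaging it over the filter's own Gaussian. A bounded loss is a well of fixed size, and a wide Gaussian puts little mass in it. Greater uncertainty therefore makes the filter respond less to data. We show that the outcome is decided by the series in Pólya's recurrence theorem for random walks [10]. For linear systems satisfying Assumption 1 and exactly solved updates, our contributions are the following.

- We prove that the total size of the updates is finite if and only if the Pólya series converges, and that the filter then loses track. For both losses and every tuning, this includes all systems whose transition matrix is not power bounded.

- For fully observed systems and noise with a finite mean, we prove that the β-NANO filter can be tuned to keep track if and only if the series diverges. On random walks with such noise, we determine for both losses the dimensions in which every tuning, some tunings, or no tuning works.

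- We prove that the exact Gibbs posterior has bounded mean square error when its well is wide and deep enough, for any noise law. The failure is therefore caused by the recursive Gaussian approximation, even when that approximation is globally optimal at every step.

Section II states the problem and Section III analyzes the update. Section IV proves the criterion, Section V treats the divergent case, and Section VI studies the exact posterior. Section VII discusses related work and scope.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $|M|$ is the determinant of a matrix, and $\rho(A)$ is the spectral radius. Symmetric matrices are ordered by $\preceq$. A matrix $A$ is power bounded if $\sup_j\|A^j\|<\infty$. The letter $K$ denotes finite positive constants that may change from line to line. They may depend on the model and the loss, but not on time or on the state of the filter.

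## II. Problem Statement

Consider the system
$$x_{t+1}=Ax_t+\xi_t,\qquad y_t=Cx_t+\zeta_t,\tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$.

**Assumption 1.** The pair $(A,C)$ is observable and $C$ has full row rank. The $\xi_t$ are i.i.d. $\mathcal N(0,Q)$ with $Q\succ0$. The $\zeta_t$ are i.i.d. with an arbitrary law, independent of $\{\xi_t\}$. The initial state $x_0=0$ is known, so $\hat x_{0|0}=0$ and $P_{0|0}=0$.

This assumption holds throughout. The nominal likelihood is $\mathcal N(y;Cx,R)$, and we rescale $y$, $C$ and $\zeta$ by $R^{-1/2}$. Up to an additive constant, the two bounded losses of [1] then equal $-\varphi(Cx-y)$, where
$$\begin{aligned}
\beta\text{-loss:}\quad&\varphi(r)=b\,e^{-\beta\|r\|^2/2},&b&=(1+1/\beta)\,|2\pi R|^{-\beta/2},\\
\text{weighted loss:}\quad&\varphi(r)=\frac{b}{1+\|r\|^2/c^2},&b&=\tfrac12\big(c^2-\log|2\pi R|\big).
\end{aligned}\tag{2}$$
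A *tuning* is a value $\beta>0$, or a value $c>0$ for which $b>0$. The latter condition says that the weighted loss increases with the residual. Both wells are Gaussian mixtures:
$$\varphi(r)=\int e^{-\lambda\|r\|^2/2}\,\mu(\mathrm d\lambda),\qquad \mu=b\,\delta_\beta\quad\text{or}\quad\mu(\mathrm d\lambda)=\tfrac12bc^2e^{-\lambda c^2/2}\,\mathrm d\lambda.\tag{3}$$
In both cases $\int\lambda^{-1/2}\mathrm d\mu<\infty$.

The β-NANO and Weight-NANO filters predict by
$$\hat x_{t|t-1}=A\hat x_{t-1|t-1},\qquad P_{t|t-1}=AP_{t-1|t-1}A^\top+Q,\tag{4}$$
and their update cost is
$$J(\hat x,P)=D_{\rm KL}\big(\mathcal N(\hat x,P)\,\|\,\mathcal N(\hat x_{t|t-1},P_{t|t-1})\big)-\mathbb E_{\mathcal N(x;\hat x,P)}\{\varphi(Cx-y_t)\}.\tag{5}$$

We assume that each update is *exactly solved*: $(\hat x_{t|t},P_{t|t})$ is a stationary point of $J$, chosen measurably from $y_{1:t}$, whose cost does not exceed that of the prior. Global minimizers exist, because $J$ has compact sublevel sets, and they qualify. So does any stationary point reached by descent from the prior. All results hold for every such choice.

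Let $e_t=\hat x_{t|t}-x_t$. The filter *keeps track* if $\sup_t\mathbb E\{\|e_t\|^2+\operatorname{Tr}P_{t|t}\}<\infty$. It *loses track* if $\|e_t\|\to\infty$ in probability. Its *total update size* is
$$\mathcal L=\sum_{t\ge1}D_{\rm KL}\big(\mathcal N(\hat x_{t|t},P_{t|t})\,\|\,\mathcal N(\hat x_{t|t-1},P_{t|t-1})\big)^{1/2}.$$

A filter without data reports $\mathcal N(0,\Sigma_t)$, the law of $x_t$. We define
$$\Sigma_t=\sum_{j=0}^{t-1}A^jQ(A^j)^\top,\qquad\omega_t=\mathbb E\{\varphi(Cx_t)\},\qquad\Omega=\sum_{t\ge1}\omega_t.\tag{6}$$
We call $\Omega$ the *Pólya series*. For the β-loss, it converges exactly when the expected time that $Cx_t$ spends in the unit ball is finite.

We address three questions.

**Q1:** When is $\mathcal L$ finite, and what happens to the filter then?

**Q2:** Can the filter keep track in the remaining cases?

**Q3:** Is a failure due to the loss or to the Gaussian approximation?

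Table I lists the answers for the main examples.

**TABLE I.** Tunings that keep track. The positive NANO entries assume $\mathbb E\|\zeta_t\|<\infty$.

| System | β-NANO | Weight-NANO | Exact Gibbs posterior |
|---|---|---|---|
| Random walk, $n=1$ | all | all | small $\beta$ or large $c$ suffices |
| Random walk, $n=2$ | small $\beta$; others can fail | all | same |
| Random walk, $n\ge3$ | none | large $c$; others can fail | same |
| $A$ not power bounded | none | none | same |

## III. Structure of the Robust Update

### A. Size of a Single Update

We drop the time index and write $(\hat x_-,P_-)$ for the prior and $(\hat x,P)$ for the posterior. Put $\Delta=\hat x_--\hat x$, $r=C\hat x-y$ and $S=CPC^\top$. Define $r_-$ and $S_-$ in the same way from the prior.

By (3), the expectation in (5) equals $\Phi(r,S)=\int w_\lambda\,\mathrm d\mu$, where
$$G_\lambda=(\lambda^{-1}I+S)^{-1},\qquad z_\lambda=G_\lambda^{1/2}r,\qquad w_\lambda=|I+\lambda S|^{-1/2}e^{-\|z_\lambda\|^2/2}.\tag{7}$$
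In particular, $\omega_t=\Phi(0,C\Sigma_tC^\top)$. The function $\Phi(0,\cdot)$ is decreasing, and
$$\Phi(0,\gamma S)\le\gamma^{-m/2}\Phi(0,S)\quad(0<\gamma\le1),\qquad\Phi(0,S)\le K\|S\|^{-1/2}.\tag{8}$$

The stationarity conditions [1], [2] involve the expected gradient $g$ and the expected Hessian $H$ of the loss:
$$\Delta=P_-g,\qquad P^{-1}=P_-^{-1}+H,\qquad g=C^\top Br,\qquad H=C^\top(B-\tilde B)C.\tag{9}$$
Here $B=\int w_\lambda G_\lambda\,\mathrm d\mu$ and $\tilde B=\int w_\lambda G_\lambda rr^\top G_\lambda\,\mathrm d\mu$. Define
$$u=P^{1/2}g,\qquad W=P^{1/2}HP^{1/2},\qquad\iota=\|u\|+\|W\|,\qquad\Psi=\int|I+\lambda S|^{-1/2}e^{-\|z_\lambda\|^2/4}\,\mathrm d\mu.$$
Since $k_\lambda:=\|G_\lambda^{1/2}CP^{1/2}\|^2=\lambda\|S\|/(1+\lambda\|S\|)\le1$, we have
$$\|u\|\le\int w_\lambda\|z_\lambda\|\,\mathrm d\mu,\qquad\|W\|\le\int w_\lambda k_\lambda(1+\|z_\lambda\|^2)\,\mathrm d\mu,\qquad W\preceq\Phi(r,S)I.\tag{10}$$

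**Lemma 1 (Size of an update).** There is $\theta\in(0,1)$, depending only on $b$, such that every update has the following properties.

(i) $\max(\theta,1-\iota)P_-\preceq P\preceq\min(\theta^{-1},1+\iota)P_-$ and $\|P_-^{-1/2}\Delta\|\le K\iota$. The KL divergence of the posterior from the prior lies between $\iota^2/K$ and $K\iota^2$.

(ii) $\iota\le K\Psi$ and $\Psi\le K\min\{\Phi(0,S_-),\ (\|S_-\|+\|r_-\|^2)^{-1/2}\}$.

*Proof.* Let $\nu_i$ be the eigenvalues of $P^{1/2}P_-^{-1}P^{1/2}=I-W$. The posterior costs no more than the prior, and $0\le\Phi\le b$. Hence
$$D_{\rm KL}=\tfrac12g^\top P_-g+\tfrac12\sum_i(\nu_i-1-\log\nu_i)\le b.$$
This confines each $\nu_i$ to an interval $[\theta,1/\theta]$. On that interval $\nu-1-\log\nu$ is comparable to $(\nu-1)^2$. Also, $g^\top P_-g=\|P_-^{-1/2}\Delta\|^2$ is comparable to $\|u\|^2$. This proves (i).

The bound $\iota\le K\Psi$ follows from (10). By (i) and (8), $\Psi\le\Phi(0,S)\le K\Phi(0,S_-)$. With $v=\lambda^{-1}+\|S\|$, the integrand of $\Psi$ is at most
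$$(\lambda v)^{-1/2}e^{-\|r\|^2/(4v)}\le K\lambda^{-1/2}(\|S\|+\|r\|^2)^{-1/2}.$$
Finally, $\|S_-\|\le\|S\|/\theta$ and $\|r_-\|\le\|r\|+(2b\|S_-\|)^{1/2}$, which gives (ii). ∎

A large innovation makes the update small, as a robust filter intends. Part (ii) shows that a large prior covariance has the same effect.

### B. Comparison with the Filter without Data

By Lemma 1, $\mathcal L<\infty$ if and only if $\sum_t\iota_t<\infty$.

**Lemma 2 (Finite total size).** On the event $\{\mathcal L<\infty\}$, there is a random $\gamma\in(0,1)$ such that, for all $t\ge1$,
$$\gamma\Sigma_t\preceq P_{t|t-1},\,P_{t|t}\preceq\gamma^{-1}\Sigma_t,\qquad\|\Sigma_t^{-1/2}\hat x_{t|t}\|\le\gamma^{-1}.$$
If also $\rho(A)\le1$, then $\Sigma_t^{-1/2}\hat x_{t|t}\to0$ and $\Sigma_t^{-1/2}P_{t|t}\Sigma_t^{-1/2}\to I$ on this event.

*Proof.* By induction from $P_{1|0}=\Sigma_1$, both covariances lie between $\prod_s\max(\theta,1-\iota_s)\,\Sigma_t$ and $\prod_s(1+\iota_s)\,\Sigma_t$. Both products are positive and finite.

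Let $F_{t,s}=\Sigma_t^{-1/2}A^{t-s}\Sigma_s^{1/2}$. Since $\Sigma_t\succeq A^{t-s}\Sigma_s(A^{t-s})^\top$, we have $\|F_{t,s}\|\le1$. Unrolling (4) gives
$$\begin{aligned}
\Sigma_t^{-1/2}\hat x_{t|t}&=-\sum_{s\le t}F_{t,s}\Sigma_s^{-1/2}\Delta_s,\\
\Sigma_t^{-1/2}P_{t|t}\Sigma_t^{-1/2}-I&=\sum_{s\le t}F_{t,s}\Sigma_s^{-1/2}(P_{s|s}-P_{s|s-1})\Sigma_s^{-1/2}F_{t,s}^\top.
\end{aligned}$$
The $s$-th terms have norm at most $K\iota_s/\gamma$. This gives the bound on the mean, after decreasing $\gamma$.

By dominated convergence, it remains to show that $F_{t,s}\to0$ for fixed $s$ when $\rho(A)\le1$. This is null controllability with vanishing energy [11], and it has a short proof here. The sequence $f_t=\|\Sigma_t^{-1/2}A^t\|$ is nonincreasing because $\|F_{t+1,t}\|\le1$. From $\Sigma_{t+1}=\Sigma_t+A^tQ(A^t)^\top$ we get
$$|\Sigma_{t+1}|\ge\big(1+\lambda_{\min}(Q)f_t^2\big)|\Sigma_t|.$$
Since $|\Sigma_t|$ grows at most polynomially, $f_t\to0$. Hence $\|F_{t,s}\|\le f_{t-s}\|\Sigma_s\|^{1/2}\to0$. ∎

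**Lemma 3 (Quiet periods).** (i) For all $s\ge0$ and $k\ge1$,
$$P_{s+k|s+k-1}\succeq\Big(1-\sum_{j=1}^{k-1}\iota_{s+j}\Big)\Sigma_k.$$
(ii) For every $N$, there is almost surely a time $s$ with $\sum_{j=1}^N\iota_{s+j}\le1/4$.

*Proof.* We have $P_{s+1|s}\succeq Q=\Sigma_1$. If $P_-\succeq\gamma\Sigma_k$ with $\iota<\gamma\le1$, then $P\succeq(\gamma-\iota)\Sigma_k$, and the next prior dominates $(\gamma-\iota)\Sigma_{k+1}$. If $\gamma\le\iota$, the last conclusion is trivial. This proves (i).

By Lemma 1(ii), there is $L$ such that $\|r_-\|\ge L$ implies $\iota\le1/(4N)$. The prior residual at time $t$ is $CAe_{t-1}-\zeta_t-C\xi_{t-1}$. Given the past and $\zeta_t$, it is Gaussian with covariance $CQC^\top\succ0$. Its norm therefore exceeds $L$ with a probability bounded below, whatever its mean. Almost surely this eventually happens $N$ times in a row. ∎

## IV. A Pólya Criterion for Losing Track

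This section answers **Q1**. Observability gives $\operatorname{Tr}\Sigma_t\le K\operatorname{Tr}(C\Sigma_{t+n}C^\top)$, and $\operatorname{Tr}\Sigma_{t+n}\le K\operatorname{Tr}\Sigma_t$. Hence
$$\|\Sigma_t\|\le K\|C\Sigma_tC^\top\|\qquad(t\ge1).\tag{11}$$

**Theorem 1.** Consider either loss, any tuning and any noise law. If $\Omega=\infty$, then $\mathcal L=\infty$ almost surely. If $\Omega<\infty$, then $\mathcal L<\infty$ almost surely and the filter loses track. More precisely, when $\Omega<\infty$:

(a) if $\rho(A)\le1$, then $D_{\rm KL}\big(\mathcal N(\hat x_{t|t},P_{t|t})\,\|\,\mathcal N(0,\Sigma_t)\big)\to0$ almost surely;

(b) if $\rho(A)>1$, then $\liminf_t\rho(A)^{-t}\|e_t\|>0$ almost surely.

*Proof.* *Convergent series.* By Lemma 1(ii) and (8), there is $K_1$ such that $P_-\succeq\Sigma_k/2$ implies $\iota\le K_1\omega_k$. Choose $N$ with $K_1\sum_{k>N}\omega_k\le1/4$, and take $s$ from Lemma 3(ii).

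If $k>N$ and $\sum_{j<k}\iota_{s+j}\le1/2$, then Lemma 3(i) gives $\iota_{s+k}\le K_1\omega_k$. By induction,
$$\sum_{j\le k}\iota_{s+j}\le\frac14+K_1\sum_{N<j\le k}\omega_j\le\frac12$$
for all $k$. Hence $\mathcal L<\infty$.

Part (a) now follows from Lemma 2. In that case $\Sigma_t^{-1/2}e_t$ converges in law to $\mathcal N(0,I)$. Also $\|\Sigma_t\|\to\infty$, because $\omega_t\to0$. So the filter loses track.

For (b), Lemma 1 gives $\|\Delta_t\|^2\le K\|P_{t|t-1}\|/\|CP_{t|t-1}C^\top\|$. By Lemma 2 and (11), $\sup_t\|\Delta_t\|<\infty$ almost surely. Take $v\ne0$ with $v^*A=\nu v^*$ and $|\nu|=\rho(A)$. Since $e_t=Ae_{t-1}-\xi_{t-1}-\Delta_t$, the sequence $\nu^{-t}v^*e_t$ converges almost surely. If its limit is zero, then
$$v^*e_s=\sum_{j\ge1}\nu^{-j}v^*(\xi_{s+j-1}+\Delta_{s+j})\qquad\text{for all }s.$$
In that case, for some integer $M$, the event
$$\mathcal B_M=\Big\{\Big|v^*e_s-\sum_{j\ge1}\nu^{-j}v^*\xi_{s+j-1}\Big|\le M\ \text{ for all }s\Big\}$$
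occurs. The last sum is a nonconstant Gaussian variable. It is independent of the history up to time $s$, and its law does not depend on $s$. The conditional probability of $\mathcal B_M$ given that history is thus bounded away from one, uniformly in $s$. Lévy's zero–one law gives $\mathbb P(\mathcal B_M)=0$, which proves (b).

*Divergent series.* Fix $\gamma\in(0,1)$. Let $\mathcal E$ be the event that $\sum_t\iota_t\le1/\gamma$ and that the bounds of Lemma 2 hold with this $\gamma$. It suffices to show $\mathbb P(\mathcal E)=0$. Given $\varepsilon>0$, choose $M$ such that each event
$$\mathcal A_t=\{\|\Sigma_t^{-1/2}x_t\|\le M,\ \|\zeta_t\|\le M\}$$
has probability at least $1-\varepsilon$. Constants may now depend on $\gamma$ and $M$.

On $\mathcal E\cap\mathcal A_t$, the update at time $t$ satisfies $S\succeq\gamma CQC^\top$ and $\|z_\lambda\|\le\|S^{-1/2}r\|\le K$. Since $G_\lambda SG_\lambda\preceq G_\lambda$ and $\|S^{1/2}Br\|=\|u\|$,
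$$\int w_\lambda k_\lambda\,\mathrm d\mu\le\operatorname{Tr}(BS)=\operatorname{Tr}W+\operatorname{Tr}(\tilde BS)\le n\|W\|+r^\top Br\le K\iota_t.$$

The left side is at least $\Phi(0,S)/K$. For the β-loss this holds because $k_\beta$ is bounded below. For the weighted loss, $k_\lambda\ge1/2$ when $\lambda\ge1/\|S\|$. The interval $[0,1/\|S\|]$ contributes to $\Phi(0,S)$ at most $K$ times as much as $[1/\|S\|,2/\|S\|]$, so the same bound holds.

By (8), $\iota_t\ge\omega_t/K$ on $\mathcal E\cap\mathcal A_t$. Taking expectations gives
$$K/\gamma\ge\sum_t\omega_t\,\mathbb P(\mathcal E\cap\mathcal A_t).$$
Since $\mathbb P(\mathcal E\cap\mathcal A_t)\ge\mathbb P(\mathcal E)-\varepsilon$ and $\Omega=\infty$, we get $\mathbb P(\mathcal E)\le\varepsilon$. ∎

If $A$ is power bounded, there are state coordinates in which $A=\operatorname{diag}(O,A_s)$, with $O$ orthogonal and $\|A_s\|<1$. Write $C=[C_o\ \ C_s]$ accordingly, and let $d=\operatorname{rank}C_o$.

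**Corollary 1.** Convergence of $\Omega$ does not depend on the tuning. For the weighted loss, $\Omega<\infty$ if and only if $A$ is not power bounded. For the β-loss, $\Omega<\infty$ if and only if $A$ is not power bounded or $d\ge3$.

*Proof.* If $A$ is not power bounded, its Jordan form gives $\|A^j\|\ge j/K$, so $\|\Sigma_t\|\ge t^3/K$. Then (8) and (11) give $\omega_t\le Kt^{-3/2}$.

Otherwise $\Sigma_t$ is comparable to $\operatorname{diag}(tI,I)$. For the β-loss, $\omega_t=b|I+\beta C\Sigma_tC^\top|^{-1/2}$ is then comparable to $t^{-d/2}$. For the weighted loss, Jensen's inequality gives $\omega_t\ge1/(Kt)$. ∎

**Example 1 (Wiener velocity model).** The linear benchmark of [1] has nontrivial Jordan blocks with eigenvalue one. By Theorem 1(a), both filters almost surely merge with the filter that has seen no data. This holds for every tuning, even with a known initial state and exactly nominal Gaussian noise.

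## V. Stability Analysis in the Divergent Case

This section answers **Q2** for the β-loss on fully observed systems, and for the weighted loss on random walks.

### A. A Drift Criterion

Let $C$ be invertible and let $A=\operatorname{diag}(O,A_s)$ as above, so that $O$ is $d\times d$. Let $\Pi$ be the projection onto the first $d$ coordinates. In these coordinates put
$$q=\lambda_{\min}(Q),\qquad\tau=\operatorname{Tr}Q,\qquad\alpha=1-\|A_s\|^2,\qquad\tilde\zeta=C^{-1}\zeta,$$
with $\alpha=1$ if $d=n$. For a prior with error $e_-$, define
$$Z=\|e_-\|^2+\operatorname{Tr}P_-,\qquad p=\max\{s:P_-\succeq s\Pi\},\qquad V=Z^2/p,\tag{12}$$
where $p$ and $V$ require $d\ge1$. Then $q\le p\le Z\le V$.

A subscript $+$ marks the same quantities for the posterior, whose error is $e$. A prime marks them for the next prior. The stable part of $Z_+$ is $Y_+=\|(I-\Pi)e\|^2+\operatorname{Tr}((I-\Pi)P)$.

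Lemma 1 gives $\iota\le K\|P_-\|^{-1/2}$, and hence $\|\Delta\|\le K$. So, for every value of $\zeta$,
$$|Z_+-Z|\le K\sqrt Z,\qquad\max(p_+/p,\ p/p_+)\le1+K/\sqrt p.\tag{13}$$
Fix $M$ with $\mathbb P(\|\zeta\|>M)\le q/(73\tau)$.

**Lemma 4 (Drift criterion).** Let $d\ge1$ and $\mathbb E\|\zeta\|<\infty$. Suppose that each update is assigned a number $a\in[0,\Psi]$ such that

(D1) $p_+\ge(1-a)p$ and $\operatorname{Tr}(PHP)+2e^\top Pg\ge aZ_+-K\Psi(1+\|\zeta\|^2)$.

Suppose also that, along every sequence of updates with $Z\to\infty$ and $Z/p\to\sigma<\infty$:

(D2) $\|W\|\|u\|=o(a)$, provided $\|\tilde\zeta\|^2\le Z/16$;

(D3) $\liminf pa\ge73\tau/\sigma-q$, provided $\|\zeta\|\le M$ and $\alpha Y_+\le13\tau$.

Then the filter keeps track.

*Proof.* *Update.* By (9), $P_-=P^{1/2}(I-W)^{-1}P^{1/2}$. Therefore
$$P_-\succeq P+PHP,\qquad\Delta=Pg+P^{1/2}W(I-W)^{-1}u.$$
Combining these with $\|e_-\|^2\ge\|e\|^2+2e^\top\Delta$, with $2\|e\|\|P\|^{1/2}\le Z_+$, and with (D1), we obtain
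$$Z/Z_+\ge1+a-\eta,\qquad\eta=K\Psi(1+\|\zeta\|^2)/Z_++\|W\|\|u\|/\theta.$$

On $\mathcal S=\{\|\tilde\zeta\|^2\le Z/16\}$, Lemma 1(ii) gives $\Psi\le K/\sqrt Z$. Thus $a$ and $\eta$ are $O(Z^{-1/2})$ there, and for large $Z$,
$$(V_+/V)^3\le(1+a-\eta)^{-6}(1-a)^{-3}\le1-2a+7\eta.$$
Off $\mathcal S$, (13) gives $(V_+/V)^3\le1+K/\sqrt p$. The finite mean of $\zeta$ gives $\mathbb P(\mathcal S^c)=o(Z^{-1/2})$ and $\mathbb E\{\|\zeta\|^2\mathbf 1_{\mathcal S}\}=o(\sqrt Z)$. Hence, as $Z\to\infty$,
$$(V_+/V)^3\le1-\big(2a-7\|W\|\|u\|/\theta\big)\mathbf 1_{\mathcal S}+\eta_0,\qquad\eta_0\ge0,\quad\mathbb E\eta_0=o(1/p).\tag{14}$$

*Prediction.* Let $\chi$ be the indicator of $\{\alpha Y_+\le13\tau\}$. We have $p'\ge p_++q$ and
$$0\le Z'\le Z_+-13\tau(1-\chi)+X,\qquad X=\|\xi\|^2+\tau-2\xi^\top Ae.$$
Averaging over $\xi$ gives $\mathbb EX=2\tau$, $\mathbb EX^2\le4\tau Z_++K$, and $\mathbb E|X|^j=O(Z^{j/2})$. Expanding the sixth power,
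$$\mathbb E_\xi(Z'/Z_+)^6\le1+\frac{72\tau-78\tau(1-\chi)}{Z_+}+O(Z^{-3/2}).$$
With (13), for large $Z$ this yields
$$\mathbb E_\xi(V'/V_+)^3\le\Big(1+\frac{73\tau\chi}{Z}\Big)\Big(1+\frac{q}{p+K\sqrt p}\Big)^{-3}.\tag{15}$$

*Drift.* Let $\mathcal R=\mathbb E\{V'^3\}/V^3$, with the prior held fixed. Take priors with $Z\to\infty$, and pass to a subsequence on which $Z/p\to\sigma\in[1,\infty]$.

Suppose $\sigma=\infty$. Then $1/Z=o(1/p)$, and $\|W\|\|u\|\le K/Z$ on $\mathcal S$. The last factor of (15) is at most $1-1/(Kp)$. Hence $p(\mathcal R-1)\le-1/K+o(1)$.

Suppose $\sigma<\infty$, so that $p\to\infty$. Conditions (D2) and (D3) hold uniformly over the stated ranges of $\zeta$, since they hold along every sequence. By (14), (15) and (D2),
$$p(\mathcal R-1)\le\mathbb E\big\{73\tau\chi/\sigma-(1-o(1))\,pa\,\mathbf 1_{\mathcal S}\big\}-3q+o(1).$$
By (D3), the integrand is at most $q+o(1)$ when $\|\zeta\|\le M$. Otherwise it is at most $73\tau$. The choice of $M$ gives $p(\mathcal R-1)\le-q+o(1)$.

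There are thus $\varepsilon,L>0$ such that $Z>L$ implies
$$\mathbb E\{V'^3\}\le V^3(1-3\varepsilon/p)\le V^3(1-3\varepsilon/V)\le(V-\varepsilon)^3.\tag{16}$$
When $Z\le L$, (13) gives $\mathbb E\{V'^3\}\le K$.

*Uniform bound.* We use a last-exit decomposition, as in [12]. For $0\le s<t$, let $\mathcal C_{s,t}$ be the event that $Z_s\le L$ and $Z_j>L$ for $s<j<t$, with the convention $Z_0=0$. For fixed $t$, these events partition the probability space.

By (16) and Minkowski's inequality, $(V_j+\varepsilon(j-s))^3$ is a supermartingale for $j>s$ until $Z_j\le L$. Therefore $\mathbb E\{(V_t+\varepsilon(t-s))^3\mathbf 1_{\mathcal C_{s,t}}\}\le K$, and
$$\mathbb EV_t\le\sum_{s<t}\frac{K}{\varepsilon^2(t-s)^2}\le K.$$
Since $Z_+\le KZ\le KV$, the filter keeps track. ∎

### B. The β-NANO Filter

**Theorem 2.** Let $C$ be invertible and $\mathbb E\|\zeta\|<\infty$. The β-NANO filter keeps track for some $\beta$ if and only if $\Omega=\infty$, that is, if and only if $A$ is power bounded and $d\le2$. For power-bounded $A$, every $\beta$ works if $d\le1$, and every sufficiently small $\beta$ works if $d=2$.

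*Proof.* Necessity follows from Theorem 1 and Corollary 1. If $d=0$, then (13) gives $\mathbb EZ'\le\|A\|^2(Z+K\sqrt Z)+2\tau$ with $\|A\|<1$, which suffices.

For $d\in\{1,2\}$ we apply Lemma 4 with $a=\Phi(r,S)$. Put
$$T=(\beta C^\top C)^{-1},\qquad\tilde G=(T+P)^{-1},\qquad\tilde r=e-\tilde\zeta.$$
Then $g=a\tilde G\tilde r$, $H=a(\tilde G-\tilde G\tilde r\tilde r^\top\tilde G)$ and $\|z_\beta\|^2=\tilde r^\top\tilde G\tilde r$.

By (10), $P\succeq(1-a)P_-$, so $p_+\ge(1-a)p$. Completing the square gives
$$\operatorname{Tr}(PHP)+2e^\top Pg=a\big[\operatorname{Tr}(P\tilde GP)+\|e\|^2-\|\tilde\zeta+T\tilde G\tilde r\|^2\big].$$
Here $P\tilde GP\succeq P-T$ and $\|T\tilde G\tilde r\|^2\le\|T\|\|z_\beta\|^2$. Since $a(1+\|z_\beta\|^2)\le K\Psi$, condition (D1) follows.

By (10), $\|W\|\|u\|\le a^2\|z_\beta\|(1+\|z_\beta\|^2)\le Ka\Psi$. Since $\Psi\to0$ on $\mathcal S$, this gives (D2).

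Condition (D3) is trivial if $\sigma\ge73\tau/q$, so assume the opposite. We have
$$P\preceq2Z_+\Pi+2Y_+(I-\Pi),\qquad T+P\succeq p_+\Pi+(\beta\|C\|^2)^{-1}(I-\Pi).$$
Along the sequences in (D3), it follows that eventually
$$\|z_\beta\|^2\le K_0(1+\beta),\qquad|I+\beta S|\le K_0(1+\beta)^n(\beta p)^d,$$
with $K_0$ independent of $\beta$. Hence $pa\ge\kappa_\beta\,b\,\beta^{-d/2}p^{1-d/2}$, where $\kappa_\beta>0$ is bounded below for $\beta\le1$.

For $d=1$, this lower bound tends to infinity with $p$. For $d=2$, it equals $\kappa_\beta b/\beta$, which exceeds $73\tau$ for small $\beta$. ∎

### C. Tuning Thresholds on Random Walks

Now let $A=C=I$, so that $\Pi=I$ and $p=\lambda_{\min}(P_-)$. For either loss, define
$$a=\int\frac{w_\lambda\,\lambda p_+}{1+\lambda p_+}\,\mathrm d\mu,\qquad h(p)=\int\frac{\lambda p\,\mathrm d\mu}{(1+\lambda p)^{1+n/2}},\qquad\kappa=\lim_{p\to\infty}p\,h(p).\tag{17}$$
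Since $P^{-1}\preceq P_-^{-1}+B$ and $\|B\|\le a/p_+$, we have
$$p_+\ge(1-a)p,\qquad a\le h(p_+).\tag{18}$$
For the β-loss with $n=2$, $\kappa=b/\beta$. For the weighted loss,
$$\kappa=\tfrac12bc^2\int_0^\infty v(1+v)^{-1-n/2}\,\mathrm dv,$$
which is infinite for $n\le2$ and equals $2bc^2/(n(n-2))$ for $n\ge3$.

**Theorem 3.** Let $A=C=I$ and $\mathbb E\|\zeta\|<\infty$. The Weight-NANO filter keeps track for every tuning if $n\le2$. It keeps track in every dimension if $bc^2\ge2(73\tau)^2/q$.

*Proof.* We apply Lemma 4 with $a$ from (17). The matrix $M_\lambda=PG_\lambda$ is symmetric, with eigenvalues in $[\lambda p_+/(1+\lambda p_+),1]$. Using $M_\lambda^2\preceq M_\lambda$ and $r=e-\zeta$,
$$\begin{aligned}
\operatorname{Tr}(PHP)+2e^\top Pg&=\int w_\lambda\big[\operatorname{Tr}(M_\lambda P)-\|M_\lambda r\|^2+2e^\top M_\lambda r\big]\mathrm d\mu\\
&\ge\int w_\lambda\big[\operatorname{Tr}(M_\lambda P)+e^\top M_\lambda e-\zeta^\top M_\lambda\zeta\big]\mathrm d\mu\ \ge\ aZ_+-\Psi\|\zeta\|^2.
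\end{aligned}$$
Together with (18), this gives (D1).

Along the sequences in (D2) and (D3), eventually
$$\|r\|^2+\operatorname{Tr}P\le(\sqrt{Z_+}+\|\zeta\|)^2\le2\sigma p_+.$$
Hence $\|z_\lambda\|^2\le2\sigma$ and $k_\lambda\le2\sigma\lambda p_+/(1+\lambda p_+)$. By (10), $\|W\|\le2\sigma(1+2\sigma)a$. Since $\|u\|\to0$, (D2) holds.

The same bounds give $a\ge e^{-\sigma}(2\sigma)^{-n/2}h(p_+)$. This proves (D3) for $n\le2$, where $\kappa=\infty$.

In any dimension, Jensen's inequality gives $w_\lambda\ge e^{-\lambda(\|r\|^2+\operatorname{Tr}P)/2}\ge e^{-\sigma\lambda p_+}$. Substituting $v=\lambda p_+$ and using $1/(1+v)\ge e^{-v}$,
$$\liminf pa\ge\frac{bc^2}{2}\int_0^\infty ve^{-(\sigma+1)v}\,\mathrm dv\ge\frac{bc^2}{8\sigma^2}.$$
Under the stated condition, this is at least $(73\tau/\sigma)^2/(4q)\ge73\tau/\sigma-q$. ∎

The restrictions on the tuning in Theorems 2 and 3 cannot be dropped.

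**Proposition 1.** Let $A=C=I$, with any noise law. The β-NANO filter loses track if $n=2$ and $b/\beta<q$. The Weight-NANO filter loses track if $n\ge3$ and $bc^2<n(n-2)q/2$.

*Proof.* In both cases $\kappa<q$. By (13) and (18),
$$p'\ge p-p\,h(p_+)+q\ge p+(q-\kappa)/2$$
whenever $p$ exceeds a fixed level. By Lemma 3, that level is exceeded almost surely. Hence $p_t\to\infty$.

Since $n\ge2$, Lemma 1 gives
$$\|\Delta_t\|\le K\|P_{t|t-1}\|^{1/2}\,\Phi(0,P_{t|t-1})\le K\int\lambda^{-1/2}(1+\lambda p_t)^{-1/2}\,\mathrm d\mu\to0.$$
For fixed $k$, it follows that $e_t-e_{t-k}+\sum_{j=t-k}^{t-1}\xi_j\to0$ almost surely. The sum is $\mathcal N(0,kQ)$ and is independent of $e_{t-k}$. Thus, for every $L$,
$$\limsup_t\mathbb P(\|e_t\|\le L)\le K(L+1)^nk^{-n/2}.$$
Letting $k\to\infty$ finishes the proof. ∎

**Remark 1.** For $Q=qI$ and $n\ge3$, both bounds on $bc^2$ have order $n^2q$. They match up to a factor independent of the dimension.

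## VI. Stability of the Exact Gibbs Posterior

This section answers **Q3**. Let $p_{\rm G}(\cdot\,|y_{1:t})$ be obtained by exact prediction and multiplication by $e^{\varphi(Cx-y_t)}$, with no Gaussian approximation.

**Theorem 4.** For every system and noise law satisfying Assumption 1, and for all sufficiently small $\beta$ or sufficiently large $c$,
$$\sup_t\ \mathbb E\int\|x-x_t\|^2\,p_{\rm G}(x|y_{1:t})\,\mathrm dx<\infty.$$

*Proof.* Let $X$ be an independent copy of the state process, and put $\delta_j=X_j-x_j$. Tilt the law of $X_{0:t}$ by $\exp\sum_{j=1}^t\varphi(C\delta_j-\zeta_j)$. The time-$t$ marginal of the tilted law is $p_{\rm G}$.

We decompose according to the last time $s\le t$ with $\|\delta_s\|\le L$, where $L$ is chosen below. Such a time exists because $\delta_0=0$. Put $k=t-s$. Let $\pi$ be the tilted law of $X_{s+1:t}$ given $X_s$, and let $\mathcal U=\{\|\delta_j\|>L\text{ for }s<j\le t\}$. By the Cauchy–Schwarz inequality, the expectation in the theorem is at most
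$$L^2+\sum_{k=1}^t\big(\mathbb E\sup\mathbb E_\pi\|\delta_t\|^4\big)^{1/2}\big(\mathbb E\sup\pi(\mathcal U)\big)^{1/2},\tag{19}$$
with suprema over $\|\delta_s\|\le L$.

*Fourth moment.* Write $\delta_t=A^k\delta_s-(x_t-A^kx_s)+(X_t-A^kX_s)$. The density of $\pi$ relative to the untilted law is at most $e^{bk}$. Therefore
$$\pi\big(\|X_t-A^kX_s\|^2>v\|\Sigma_k\|\big)\le\min\{1,\,2^{n/2}e^{bk-v/4}\}.$$
So the last term of $\delta_t$ has fourth moment at most $K(1+bk)^2\|\Sigma_k\|^2$. With $\Gamma=2+\|A\|$, we get $\mathbb E\sup\mathbb E_\pi\|\delta_t\|^4\le K\Gamma^{4k}$. It now suffices to prove
$$\mathbb E\sup\pi(\mathcal U)\le Ke^{-\gamma k},\qquad e^\gamma=4\Gamma^4.\tag{20}$$

*Typical noise.* Let $\varepsilon=1/(6n)$. Call an index $j$ bad if $\|\zeta_j\|>M$ or $\|\xi_{j-1}\|>M$. By Chernoff bounds, we can choose $M$ and $K_0$, independently of the tuning, so that with probability at least $1-2e^{-\gamma k}$:

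- at most $\varepsilon k$ indices in $(s,t]$ are bad;
- $\sum_{j=s}^{t-1}\|\xi_j\|^2\le K_0k$.

We work on this event.

*Normalizing constant.* Consider the law under which $\delta_{s+1},\dots,\delta_t$ are i.i.d. $\mathcal N(0,Q)$. Its KL divergence from the untilted law is
$$\tfrac12\sum_{j=s}^{t-1}\mathbb E\|Q^{-1/2}(\xi_j-A\delta_j)\|^2\le K_1(k+L^2),$$
where the expectation is over the $\delta_j$. The constant $K_1$ is independent of $L$ and of the tuning.

As $\beta\to0$ or $c\to\infty$, we have $b\to\infty$ and $\varphi/b\to1$ locally uniformly. We may therefore assume that $b\ge2n(\gamma+K_1+\log4)$, and that $\mathbb E\varphi(C\delta_j-\zeta_j)\ge(1-\varepsilon)b$ under this law whenever $\|\zeta_j\|\le M$. By Jensen's inequality, the normalizing constant $\mathcal Z$ of $\pi$ satisfies
$$\log\mathcal Z\ge(1-2\varepsilon)bk-K_1(k+L^2).$$

*Paths in $\mathcal U$.* Choose $M'$ with $n\,\mathbb P(\|\xi_0\|>M')\le e^{-b}$. Split $(s,t]$ into blocks of $n$ consecutive indices and a remainder. At least $5k/(6n)-1$ blocks contain no bad index.

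Consider such a block, with first index $j$ and $\|\delta_j\|>L$. Given $X_{0:j}$, the process noises of $X$ inside the block are all at most $M'$ in norm, except with untilted probability at most $e^{-b}$. When they are,
$$\|\delta_{j+i}-A^i\delta_j\|\le K(M+M')\qquad(0\le i<n).$$
By observability, some residual in the block then has norm at least $L/K-K(M+M')$. Choose $L$ so large that $\varphi\le1$ at such a residual. The conditional expectation of the weight of the block is then at most
$$e^{(n-1)b+1}+e^{nb}e^{-b}\le4e^{(n-1)b}.$$

Every other index contributes a factor of at most $e^b$. Conditioning block by block gives
$$\begin{aligned}
\log\pi(\mathcal U)&\le bk-(b-\log4)\Big(\frac{5k}{6n}-1\Big)-\log\mathcal Z\\
&\le-\Big(\frac b{2n}-K_1-\log4\Big)k+b+K_1L^2\ \le\ -\gamma k+K.
\end{aligned}$$
This proves (20). The $k$-th term of (19) is therefore at most $K2^{-k}$. ∎

On the Wiener velocity model, Theorems 1 and 4 apply to the same loss and the same data. The exact posterior stays near the state in mean square, while its stepwise optimal Gaussian approximation eventually does no better than a filter without measurements.

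## VII. Discussions

**Relation to Pinning Models:** For a random walk, the tilted path law in Section VI is a continuous-space version of the random walk pinning model of Birkner and Sun [13]. In that model any attraction localizes in dimensions one and two, and strong attraction localizes in every dimension. McCulloch and Nahum [14] study a related pinning transition in Bayesian tracking. Theorem 4 adapts the familiar energy–entropy argument to partial observations, unstable dynamics and endpoint moments. Theorems 1 and 2 show that the Gaussian approximation changes the phase diagram: for the β-loss, the localized phase disappears in dimensions three and higher.

**Relation to Classical Divergence:** Classical Kalman filter divergence involves a reported covariance that understates the error [15]. In Theorem 1(a), the reported covariance is asymptotically correct. The filter reports its growing uncertainty accurately, and that uncertainty suppresses its updates.

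**Scope:** The results concern the variational problem that defines the NANO filter. Algorithm 1 of [1] uses quadrature, stops after finitely many iterations, and starts from a Laplace approximation. It may approach a stationary point that costs more than the prior, and such runs are not covered. The unbounded Huber loss is also not covered, nor are weights frozen at the predicted residual [4], [6].

Theorem 1 is asymptotic. For small $\beta$ or large $c$, the required quiet period may take extremely long to occur, so the theorem does not conflict with the finite-horizon experiments of [1]. We have not determined the exact critical tunings in Section V. Whether the filters keep track when $\Omega=\infty$ remains open for partial observations, and for the weighted loss beyond random walks.

## VIII. Conclusion

For the linear systems and exactly solved updates studied here, a Pólya series decides whether the updates of a bounded-loss NANO filter have finite total size. When the series converges, no tuning keeps track. For the β-loss with full observations and noise of finite mean, divergence of the series is also sufficient for some tuning to work. The suitably tuned exact Gibbs posterior keeps track in all these cases. Optimal Gaussian approximation at every step therefore does not preserve the stability of the posterior being approximated.
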